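# Sharp Task Thresholds for the Train-Validation Split in Meta-Learning with Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based meta-learning usually adapts on one part of each task and updates the prior on another. Zuo et al. (2023) proved that this split helps first-order MAML train a two-layer CNN at a polylogarithmic noise level. We determine the size of the benefit in the same model, and we allow polynomially large noise. Let $\rho$ be the noise-to-signal energy ratio, and let the inner loop take $J$ steps of size $\gamma$. Under explicit conditions on the initialization and step sizes, the number of tasks needed to generalize is, up to logarithmic factors, $\rho/(1+\gamma)^J$ with the split and $(1+\gamma\rho)^J$ times larger without it. The test error is $\exp(-d^{\Omega(1)})$ above these thresholds and at chance level below them. With the split, a single task can suffice for $\rho$ up to $d^{1/2-c}$, for any $c>0$. We also improve the known test loss bound and prove a lower bound whose exponent matches up to a constant factor.

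## 1 Introduction

Meta-learning uses past tasks to find a prior from which a new task can be learned with few examples. In MAML and its first-order variant FOMAML (Finn et al., 2017), an inner loop adapts the prior to each task and an outer loop improves the prior. The loops may share their data (the *train-train* method) or use disjoint parts of it (the *train-validation* method).

Most theory on this choice concerns linear models. Bai et al. (2021) found that splitting is needed in an agnostic centroid model but wasteful in a realizable one. Saunshi et al. (2021) showed that it promotes low-rank representations, and Wang et al. (2021) studied its role in learning a step size. For neural networks, the strongest comparison we know is that of Zuo et al. (2023). For a two-layer CNN in dimension $d$, they show that train-train has test loss $\Omega(1)$, whereas train-validation with $K$ tasks has test loss $O(\exp(-K^c))$. Their proof fixes all parameters at particular powers of $\log d$, and the bound is then $O(\exp(-\log^{0.1}d))$. It does not say whether this rate is tight, what happens under stronger noise, or where either method starts to work. This leads us to ask:

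> *How much does the train-validation split gain when the learner is a neural network?*

Our contributions are as follows.

1. We locate the critical number of tasks for both methods, up to logarithmic factors. The two thresholds differ by the factor $(1+\gamma\rho)^J$.
2. We extend the separation from polylogarithmic to polynomial noise, even with one task, and from logistic loss to classification error and post-adaptation loss. The task-specific features need not be nearly orthogonal.
3. For width $m$ and moderate inner steps, we show that the train-validation test loss is $\exp(-\Theta(\min\{1,mK/\rho\}\log d))$. At the parameters of Zuo et al. (2023), our upper bound raises the exponent from $\log^{0.1}d$ to $\log^{0.7}d$. For $K\ge\rho/m$ it is $1/\mathrm{poly}(d)$.

**Notation.** We write $L=\log d$ and $x_+=\max\{x,0\}$. The task size $n$, the number of inner steps $J\ge1$, and two numbers $c_0\in(0,1/4)$ and $C_0\ge1$ are fixed. Constants hidden in $O,\Omega,\Theta$, and powers of $L$ hidden in $\widetilde O,\widetilde\Omega$, depend only on these four numbers. The constant $C$ is chosen sufficiently large in terms of them, and then $d$ is taken sufficiently large.

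## 2 Additional Related Work

**Generalization in meta-learning.** Saunshi et al. (2020) separated convex from non-convex meta-learning using two-layer linear networks. Chen et al. (2022) and Huang et al. (2022) bounded the excess risk of MAML in over-parameterized linear regression. These works do not treat nonlinear feature learning.

**Feature learning in two-layer CNNs.** Cao et al. (2022) introduced the signal-noise decomposition that we use. For gradient descent with activation $\mathrm{ReLU}^q$, $q>2$, they found a transition at about $\mathrm{SNR}^{-q}$ samples. Kou et al. (2023) found the transition for ReLU. Gradient regularization (Meng et al., 2023) and sharpness-aware minimization (Chen et al., 2023) are other ways to suppress noise memorization in such models. These results concern single-task training.

## 3 Problem Setup

We use the model of Zuo et al. (2023).

**Definition 3.1** (Tasks and data). Fix $\boldsymbol\nu\in\mathbb R^d$ and vectors $\mathbf z_1,\dots,\mathbf z_M$ orthogonal to it, and let $\mathbf P$ project onto the span of all these vectors. A *task vector* is $\tilde{\boldsymbol\nu}=\boldsymbol\nu+\mathbf z_l$ with $l$ random. A sample from this task has a uniform label $y\in\{\pm1\}$ and two patches in random order. One patch is $y\tilde{\boldsymbol\nu}$. The other is independent noise $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\sigma_\xi^2(\mathbf I-\mathbf P))$.

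The network is
$$f(\mathbf W,\mathbf x)=\sum_{j=\pm1}j\sum_{r=1}^m\big[\sigma(\langle\mathbf w_{j,r},\mathbf x^{(1)}\rangle)+\sigma(\langle\mathbf w_{j,r},\mathbf x^{(2)}\rangle)\big].$$
Here $\sigma$ is the Huberized ReLU, defined by $\sigma(0)=0$ and $\sigma'(x)=\min\{2x_+,1\}$. Let $\ell(x)=\log(1+e^{-x})$, and let $\mathcal L(\mathbf W,\mathcal S)$ be the average of $\ell(yf(\mathbf W,\mathbf x))$ over $\mathcal S$. Write $\widetilde{\mathbf W}(\mathbf W,\mathcal S)$ for the result of $J$ gradient steps of size $\gamma$ on this loss, started at $\mathbf W$.

We observe tasks $\boldsymbol\nu_1,\dots,\boldsymbol\nu_K$ with $n$ samples each. The entries of $\mathbf W^0$ are independent $\mathcal N(0,\sigma_0^2)$, and FOMAML runs $T$ steps of
$$\mathbf W^{t+1}=\mathbf W^t-\frac\eta K\sum_{k=1}^K(\nabla\mathcal L)\big(\widetilde{\mathbf W}(\mathbf W^t,\mathcal S_k^{\rm in}),\mathcal S_k^{\rm out}\big).$$

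**Train-train:** both $\mathcal S_k^{\rm in}$ and $\mathcal S_k^{\rm out}$ consist of all samples of task $k$.

**Train-validation:** $\mathcal S_k^{\rm in}$ consists of the first $n_1$ samples and $\mathcal S_k^{\rm out}$ of the rest.

As in Condition D.1 of Zuo et al. (2023), each of these sets is assumed to contain both labels. We condition on the observed tasks and labels. The training loss is $\widehat{\mathcal L}(\mathbf W)=K^{-1}\sum_k\mathcal L(\widetilde{\mathbf W}(\mathbf W,\mathcal S_k^{\rm in}),\mathcal S_k^{\rm out})$. For a sample from a fresh task, define
$$\mathcal L_{\rm test}(\mathbf W)=\mathbb E\,\ell(yf(\mathbf W,\mathbf x)),\qquad \mathrm{Err}(\mathbf W)=\mathbb P(yf(\mathbf W,\mathbf x)\le0),$$
$$\mathcal L_{\rm adapt}(\mathbf W)=\mathbb E\,\ell\big(yf(\widetilde{\mathbf W}(\mathbf W,\mathcal S),\mathbf x)\big).$$
In the last definition, $\mathcal S$ consists of $n_1$ further samples of the fresh task, conditioned on containing both labels.

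## 4 Main Results

Set
$$\rho=\mathbb E\|\boldsymbol\xi\|_2^2,\quad A=(1+\gamma)^J,\quad B=(1+\gamma\rho)^J,\quad \epsilon_0=\sigma_0\sqrt\rho,\quad \epsilon=\epsilon_0+K/\sqrt d .$$
Up to constants, the inner loop amplifies a small feature by $A$ and the noise of its own samples by $B$. The response of a filter to unseen noise is $\widetilde O(\epsilon)$.

**Condition 4.1.**

- (a) $\|\boldsymbol\nu\|_2=1$, $M\le d/2$, and $\|\mathbf z_l\|_2\le1/(4\sqrt{\log(4K)})$ for all $l$.
- (b) $d^{-C_0}\le\delta\le1/L$ and $C\log(K/\delta)\le m\le L^{C_0}$.
- (c) $1\le\rho\le d$, $\sigma_0\ge1/d$, $\gamma\ge0$, $\epsilon(1+\gamma\rho)^{J-1}\le d^{-c_0}$, and $\epsilon B\le d^{1/2-c_0}$.
- (d) $\eta\le\min\{K/(2\rho),1/A\}$, $\eta T\ge d^{c_0}$, and $T\le d^{C_0}$.

Part (c) says that the inner loop does not fit unseen noise before its last step, and that little of this noise leaks to other samples. Our lower bounds also need the initialization to dominate the interference between samples, as in Cao et al. (2022).

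**Condition 4.2.** $\epsilon_0\ge L^CK/\sqrt d$.

**Theorem 4.3** (Train-train). *Let $K_{\rm tt}=\rho B/A$. Under Condition 4.1, the train-train method satisfies the following with probability at least $1-\delta$.*

1. *If $K\ge CK_{\rm tt}$ and $\epsilon B\le d^{-c_0}$, then $\mathrm{Err}(\mathbf W^T)\le\exp(-d^{c_0})$.*
2. *Suppose $K\le K_{\rm tt}/L^C$, $\rho\ge L^C$, $\eta\le K/(\rho B)$, and Condition 4.2 holds. Then $\min_{t<T}\widehat{\mathcal L}(\mathbf W^t)=O(1/(\eta T))$, but for every $t\le T$,*
$$\mathrm{Err}(\mathbf W^t)\ge\tfrac12-o(1),\qquad\mathcal L_{\rm test}(\mathbf W^t)\ge\log2-o(1).$$
*If also $\epsilon A\le d^{-c_0}$, then $\mathcal L_{\rm adapt}(\mathbf W^t)\ge\log2-o(1)$.*

**Theorem 4.4** (Train-validation). *Let $K_{\rm tv}=\rho/A$. Under Condition 4.1, the train-validation method satisfies the following with probability at least $1-\delta$.*

1. *$\min_{t<T}\widehat{\mathcal L}(\mathbf W^t)=O(L/(\eta T))$.*
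2. *If $K\ge CK_{\rm tv}$ and $\epsilon A\le d^{-c_0}$, then $\mathrm{Err}(\mathbf W^T)\le\exp(-d^{c_0})$. If also $A\ge L^C\max\{1,\rho/K\}$, then $\mathcal L_{\rm adapt}(\mathbf W^T)\le d^{-\Omega(1)}$.*
3. *Suppose $\rho\ge L^C$ and Condition 4.2 holds. If $K\le K_{\rm tv}/L$ or $\epsilon A\ge L^C$, then $\mathrm{Err}(\mathbf W^t)\ge\frac12-o(1)$ for every $t\le T$.*

Part 3 shows that both hypotheses of the error bound in part 2 are needed. Train-train with $\gamma=0$ is gradient descent on the pooled data, whose threshold is therefore $\rho$. Adaptation lowers this threshold by the factor $A$ with the split, and raises it by $B/A$ without the split.

The next theorem concerns the loss studied by Zuo et al. (2023).

**Theorem 4.5** (Test loss). *Let $R=L\min\{1,mK/\rho\}$. Under Condition 4.1, the train-validation method satisfies the following with probability at least $1-\delta$.*

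1. *If $A\ge C\max\{1,\rho/K\}$, $m(1+\gamma)\le L/C$ and $\rho\le KL/(C\log L)$, then $\mathcal L_{\rm test}(\mathbf W^T)\le e^{-\Omega(R)}$.*
2. *If $m\le L$ and Condition 4.2 holds, then $\mathcal L_{\rm test}(\mathbf W^t)\ge\ell(O(R)+o(1))$ for every $t\le T$.*

*When both parts apply, $\mathcal L_{\rm test}(\mathbf W^T)=e^{-\Theta(R)}$.*

In the setting of part 2, the unadapted loss stays near $\log2$ once $\rho\gg mKL$, even when the classification error is tiny. This is why we use $\mathrm{Err}$ and $\mathcal L_{\rm adapt}$ for strong noise.

**Corollary 4.6** (Polynomial noise). *Assume Condition 4.1(a,b), $1\le K\le L^{C_0}$, $\eta=d^{-2}$ and $T=d^3$. Let $\rho=d^u$, $\gamma=d^v$ and $\epsilon_0=d^{-\theta}$, where $u\in(0,1)$, $v>0$ and $\theta\in(0,\frac12)$ are fixed and satisfy*
$$(J-1)(u+v)<\theta,\qquad J(u+v)<\theta+\tfrac12 .$$
*With probability at least $1-\delta$, train-train has error at least $\frac12-o(1)$. Train-validation has error $\exp(-d^{\Omega(1)})$ if $u<Jv<\theta$, and error at least $\frac12-o(1)$ if $Jv<u$ or $Jv>\theta$.*

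*Proof.* Apply Theorems 4.3 and 4.4 with $c_0$ small and $C_0\ge3$, noting that $K_{\rm tt}\ge\rho$ and $\rho B\le d^2$. $\square$

For $J=1$, a successful choice of $v$ and $\theta$ exists for every $u<1/2$. With the initialization $\sigma_0=d^{-1/2}$ we have $\theta=(1-u)/2$, and the window is nonempty exactly when $u<1/3$.

**Comparison with Zuo et al. (2023).** Their proofs use $\rho=\Theta(L)$, $K=L^{0.5}$, $m=L^{0.2}$, $\gamma=L^{0.4}$, $J=5$, $\sigma_0=d^{-1/2}$, $\|\mathbf z_l\|_2=O(L^{-0.4})$ and $\delta=(Kn)^{-10}$. We read their outer step as $\eta=L^{-5}$, in line with their Condition 4.3. These values satisfy Condition 4.1. Theorem 4.5(1) then improves their test loss from $O(\exp(-L^{0.1}))$ to $\exp(-\Omega(L^{0.7}))$, and Theorem 4.4(2) gives error at most $\exp(-d^{c_0})$.

Our lower bounds do not cover those exact values. Theorem 4.5(2) applies once $\sigma_0$ is enlarged by a polylogarithmic factor, and Theorem 4.3(2) also needs larger $\rho$ and smaller $\eta$. For a direct comparison, keep their $m,\gamma,J$ and take $\rho=L^C$, $K=\lceil\rho/m\rceil$, $\sigma_0=L^{2C}/\sqrt d$ and $\eta=K/(\rho B)$. The test loss is then $d^{-\Omega(1)}$ with the split and at least $\log2-o(1)$ without it.

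## 5 Overview of Proof Techniques

The unequal amplification of features and noise in the inner loop was identified by Zuo et al. (2023, Lemmas 6.1 and 6.2). Their train-validation analysis sums loss derivatives over time, after showing that these derivatives are comparable within each class. Such comparability is also central in Kou et al. (2023). It need not hold under our conditions, so we track each sample separately.

Let $\Psi$ index the outer-loop samples, and let $g_i^t$ be the value of $-\ell'$ on sample $i\in\Psi$ after adaptation at step $t$. The *clock* of this sample is
$$s_i^t=\eta\sum_{t'<t}g_i^{t'}.$$
Put $\Gamma=B$ for train-train and $\Gamma=1$ for train-validation. From now on Condition 4.1 is in force, and we work on the event of Lemma B.1. The first two lemmas show that memorizing a sample takes about $KL/(\rho\Gamma)$ units of its clock.

**Lemma 5.1.** *For train-train, assume $\epsilon B\le d^{-c_0}$. There is a constant $c_2\in(0,1)$ such that the following holds for $i\in\Psi$ and $t\le T$. If $s_i^t\le c_2KL/(\rho\Gamma)$, then $|\langle\mathbf w_{j,r},\boldsymbol\xi_i\rangle|\le d^{-c_0/4}$ for all $j,r$, throughout the inner loop of its task at step $t$.*

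**Lemma 5.2.** *For train-validation under Condition 4.2, $\max_is_i^T=O(KL/\rho)$. For train-train under the hypotheses of Theorem 4.3(2), $\max_is_i^T=\widetilde O(K/(\rho B))$.*

A small feature grows like $e^{\Theta(As)}$ in clock time $s$. Comparing the two time scales gives the threshold $K\approx\rho\Gamma/A$.

For the test loss, let $H_j^t(\tilde{\boldsymbol\nu})=\sum_r\sigma(j\langle\mathbf w_{j,r}^t,\tilde{\boldsymbol\nu}\rangle)$. If every clock in a class runs long, a constant fraction of the filters learn the feature. Otherwise some sample is fitted without being memorized, which is possible only through the feature. This dichotomy yields the next lemma.

**Lemma 5.3.** *Under the hypotheses of Theorem 4.5(1), $H_j^T(\tilde{\boldsymbol\nu})=\Omega(R)$. Under those of Theorem 4.5(2), $H_j^t(\tilde{\boldsymbol\nu})\le O(R)+o(1)$ for $t\le T$. Both bounds hold for all $j$ and all task vectors.*

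*Proof of Theorem 4.5.* Lemmas B.3(1) and B.4 give
$$\ell\big(\max H^t+o(1)\big)\le\mathcal L_{\rm test}(\mathbf W^t)\le2\exp(-\min H^t),$$
with extrema over $j$ and task vectors. Now apply Lemma 5.3. In part 1 we have $R\ge C\log L$, so the factor $2$ is absorbed. $\square$

## 6 Conclusion and Future Work

In this model the train-validation split lowers the critical number of tasks by the factor $(1+\gamma\rho)^J$, and its benefit persists under polynomial noise. We have not determined the logarithmic factors in the thresholds or the constant in the test loss exponent. Inner loops that violate Condition 4.1(c), second-order MAML and Reptile also remain open.

## References

- Z. Allen-Zhu and Y. Li. Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. arXiv:2012.09816, 2020.
- Y. Bai, M. Chen, P. Zhou, T. Zhao, J. D. Lee, S. Kakade, H. Wang, and C. Xiong. How important is the train-validation split in meta-learning? ICML, 2021.
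- Y. Cao, Z. Chen, M. Belkin, and Q. Gu. Benign overfitting in two-layer convolutional neural networks. NeurIPS, 2022.
- L. Chen, S. Lu, and T. Chen. Understanding benign overfitting in gradient-based meta learning. arXiv:2206.13482, 2022.
- Z. Chen, J. Zhang, Y. Kou, X. Chen, C.-J. Hsieh, and Q. Gu. Why does sharpness-aware minimization generalize better than SGD? arXiv:2310.07269, 2023.
- C. Finn, P. Abbeel, and S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. ICML, 2017.
- Y. Huang, Y. Liang, and L. Huang. Provable generalization of overparameterized meta-learning trained with SGD. NeurIPS, 2022.
- Y. Kou, Z. Chen, Y. Chen, and Q. Gu. Benign overfitting in two-layer ReLU convolutional neural networks. ICML, 2023.
- X. Meng, Y. Cao, and D. Zou. Per-example gradient regularization improves learning signals from noisy data. arXiv:2303.17940, 2023.
- N. Saunshi, Y. Zhang, M. Khodak, and S. Arora. A sample complexity separation between non-convex and convex meta-learning. ICML, 2020.
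- N. Saunshi, A. Gupta, and W. Hu. A representation learning perspective on the importance of train-validation splitting in meta-learning. ICML, 2021.
- X. Wang, S. Yuan, C. Wu, and R. Ge. Guarantees for tuning the step size using a learning-to-learn approach. ICML, 2021.
- X. Zuo, Z. Chen, H. Yao, Y. Cao, and Q. Gu. Understanding train-validation split in meta-learning with neural networks. ICLR, 2023.

## A Preliminary Calculations

Index all $Kn$ samples by $i$, and let $k(i)$ be the task of sample $i$. Let $\mathcal I_k$ index $\mathcal S_k^{\rm in}$, and let $N=|\Psi|\in[K,nK]$. After $t$ outer steps and $\tau$ inner steps on the relevant task, write
$$a_{j,r,k}^{t,\tau}=j\langle\mathbf w_{j,r},\boldsymbol\nu_k\rangle,\qquad b_{j,r,i}^{t,\tau}=\langle\mathbf w_{j,r},\boldsymbol\xi_i\rangle .$$
We use $a^t,b^t$ for $\tau=0$ and $\tilde a^t,\tilde b^t$ for $\tau=J$, and we omit indices that are fixed. The margin $y_if$ of sample $i$ equals
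$$\sum_r\big[\sigma(a_{y_i,r,k(i)})+\sigma(b_{y_i,r,i})-\sigma(-a_{-y_i,r,k(i)})-\sigma(b_{-y_i,r,i})\big].\tag{A.1}$$
Let $g_i^{t,\tau}\in(0,1)$ be $-\ell'$ at this margin, so that $g_i^t=g_i^{t,J}$. For fixed $j,r$, the inner loop of task $k$ is
$$a_k^{t,\tau+1}=a_k^{t,\tau}+\frac{\gamma\|\boldsymbol\nu_k\|_2^2}{|\mathcal I_k|}\sum_{i\in\mathcal I_k}g_i^{t,\tau}\sigma'(jy_ia_k^{t,\tau}),\tag{A.2}$$
$$b_i^{t,\tau+1}=b_i^{t,\tau}+\frac{\gamma}{|\mathcal I_k|}\sum_{i'\in\mathcal I_k}jy_{i'}g_{i'}^{t,\tau}\sigma'(b_{i'}^{t,\tau})\langle\boldsymbol\xi_{i'},\boldsymbol\xi_i\rangle.\tag{A.3}$$
In (A.3), we call the term $i'=i$, if present, the *own term*, and the others *cross terms*.

Define nondecreasing sequences, starting from zero, by
$$p_{j,r}^{t+1}=p_{j,r}^t+\frac\eta N\sum_{i\in\Psi}g_i^t\sigma'(jy_i\tilde a_{j,r,k(i)}^t),\qquad \zeta_{j,r,i}^{t+1}=\zeta_{j,r,i}^t+\frac{\eta\|\boldsymbol\xi_i\|_2^2}{N}g_i^t\sigma'(\tilde b_{j,r,i}^t),\tag{A.4}$$
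with $\zeta_{j,r,i}^t=0$ for $i\notin\Psi$. The outer update gives
$$\mathbf w_{j,r}^t=\mathbf w_{j,r}^0+jp_{j,r}^t\bar{\boldsymbol\nu}_{j,r}^t+\sum_{i\in\Psi}jy_i\zeta_{j,r,i}^t\frac{\boldsymbol\xi_i}{\|\boldsymbol\xi_i\|_2^2},\tag{A.5}$$
where $\bar{\boldsymbol\nu}_{j,r}^t$ is a convex combination of $\boldsymbol\nu_1,\dots,\boldsymbol\nu_K$.

We will use $x-\frac14\le\sigma(x)\le\min\{x_+,x_+^2\}$, and $\sigma(\lambda x)\le\lambda^2\sigma(x)$ for $\lambda\ge1$. Also, $\ell(x)\le-4\ell'(x)$ for $x\ge-1$. Hence, if all adapted outer margins are at least $-1$,
$$\min_{t<T}\widehat{\mathcal L}(\mathbf W^t)\le\frac{4}{\eta TN}\sum_{i\in\Psi}s_i^T.\tag{A.6}$$

## B Preliminary Lemmas

**Lemma B.1.** *There are $\kappa=\Theta(\sqrt{L/d})$ and $\iota=\Theta(\sigma_0\sqrt L)$ such that the following hold with probability at least $1-\delta$.*

1. *$\rho/2\le\|\boldsymbol\xi_i\|_2^2\le2\rho$, and $|\langle\boldsymbol\xi_i,\boldsymbol\xi_{i'}\rangle|\le\kappa\rho$ for $i\ne i'$.*
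2. *$|b_{j,r,i}^0|=O(\epsilon_0\sqrt L)$, and $|\langle\mathbf w_{j,r}^0,\tilde{\boldsymbol\nu}\rangle|\le\iota$ for every task vector.*
3. *The Gram matrix of the $2m$ vectors $\epsilon_0^{-1}\sigma_\xi(\mathbf I-\mathbf P)\mathbf w_{j,r}^0$ is entrywise within $\kappa$ of the identity.*
4. *For each $j$, at least $m/10$ filters are "good": $a_{j,r,k}^0\ge\sigma_0/2$ for all $k$.*
5. *Each sample $i$ has a "private" filter $r$: $b_{y_i,r,i}^0\ge\epsilon_0$, and $b_{y_i,r,i'}^0\le-\epsilon_0$ for all other samples $i'$ of its task.*

*Proof.* The noise space has dimension $\Theta(d)$. Parts 1–3 follow from Bernstein's inequality, Gaussian tails, and a union bound over $\mathrm{poly}(d)$ events.

For part 4, the event $j\langle\mathbf w_{j,r}^0,\boldsymbol\nu\rangle\ge\sigma_0$ has probability above $0.158$. Independently of it, $j\langle\mathbf w_{j,r}^0,\boldsymbol\nu_k-\boldsymbol\nu\rangle\ge-\sigma_0/2$ for all $k$ with probability at least $1-Ke^{-2\log(4K)}\ge15/16$. So each filter is good with probability above $0.14$, and Hoeffding's inequality applies.

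For part 5, condition on noise satisfying part 1. The $n$ relevant inner products, divided by $\epsilon_0$, form a centered Gaussian vector with covariance eigenvalues in $[1/4,4]$. So the filters are private for $i$ independently, each with probability $\Omega(1)$. Parts 4 and 5 thus fail with probability $O(K)e^{-\Omega(m)}\le\delta/2$. $\square$

Set
$$\beta=1+\gamma\rho,\qquad\omega=d^{-c_0/2},\qquad\Lambda=(C_0+3)L,\qquad c_1=\tfrac12(4n)^{-J}.$$
Condition 4.1 gives $A\le B\le d$ and $\beta^{J-1}\iota=\widetilde O(d^{-c_0})$. We record several consequences of Lemma B.1.

**Outer loop.** Inner products of task vectors lie in $[3/4,5/4]$. Thus (A.5) gives
$$\tfrac34p_{j,r}^t\le j\langle\mathbf w_{j,r}^t-\mathbf w_{j,r}^0,\tilde{\boldsymbol\nu}\rangle\le\tfrac54p_{j,r}^t,\tag{B.1}$$
$$|b_{j,r,i}^t-b_{j,r,i}^0-jy_i\zeta_{j,r,i}^t|\le2N\kappa\|\zeta^t\|_\infty.\tag{B.2}$$
For a good filter, put $q^t=\sigma_0/2+\frac34p^t$. Then $a_k^t\ge q^t$ for all $k$.

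**Features in the inner loop.** By (A.2), $a^{t,\tau}$ is nondecreasing in $\tau$, and
$$-\iota\le a^t\le a^{t,\tau}\le a^t+2\gamma J,\qquad|a^{t,\tau}|\le3^J(1+\gamma)^\tau|a^t|.\tag{B.3}$$
With $\bar s^t=\max_is_i^t$, it follows from (A.4) that
$$p^t\le\bar s^t,\qquad p^t+\iota\le\iota\exp(O(A\bar s^t)),\qquad\zeta^t\le2\rho\bar s^t/N.\tag{B.4}$$
Suppose the inner samples of label $j$ in a task have margin at most $1$ at all steps $\tau<J$, so that their $g_i^{t,\tau}$ are at least $1/4$. If $a^t\ge0$ and $a^{t,J-1}\le1/2$, each step of (A.2) multiplies $a$ by at least $1+\gamma/(2n)$. Therefore
$$\tilde a^t\ge c_1Aa^t.\tag{B.5}$$
Both (B.3) and (B.5) also apply to a fresh task.

**Noise in the inner loop.** Let $U^t$ be the largest $|b_{j,r,i}^t|$ over all filters and inner samples. Each inner step multiplies this maximum by at most $1+4\gamma\rho$. Hence
$$|b_i^{t,\tau}|=O(\beta^\tau U^t)\ \text{ for inner samples},\qquad|\text{cross terms at step }\tau|=O(\kappa\beta^{\tau+1}U^t).\tag{B.6}$$
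The own term has sign $jy_i$ and size at most $4\gamma\rho|b_i^{t,\tau}|$.

**Saturation.** Call $i\in\Psi$ *saturated* at step $t$ if its adapted margin is at least $\Lambda-1$. Then $g_i^t\le d^{-2}/T$. All saturated steps together add at most $\eta d^{-2}$ to $s_i$. Likewise, saturated terms add at most $d^{-2}$ in total to any $p$ or $\zeta$.

The next lemma is a doubling count of the kind used by Allen-Zhu and Li (2020).

**Lemma B.2.** *Let $x_0>0$ and $x_{t+1}\ge x_t+h_tV(x_t)$ for $t<t_0$, where $0\le h_t\le h$ and $V$ is positive and nondecreasing on $(0,\infty)$. Then*
$$\sum_{t<t_0:\,x_t\le X}h_t\le\sum_{u\in\{x_0,2x_0,4x_0,\dots\},\ u\le X}\Big(h+\frac{u}{V(u)}\Big).$$

*Proof.* The steps with $x_t\in[u,2u)$ are consecutive. All but the last of them together raise $x$ by less than $u$, so their $h_t$ sum to at most $u/V(u)$. $\square$

**Lemma B.3.** *Let $t\le T$ and suppose $\|\zeta^t\|_\infty=O(L)$.*

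1. *$\ell(\max H^t+o(1))\le\mathcal L_{\rm test}(\mathbf W^t)\le2\exp(-\min H^t)$.*
2. *If $\epsilon A\le d^{-c_0}$ and $\max_rp_{j,r}^t=\widetilde\Omega(1/A)$ for both $j$, then $\mathrm{Err}(\mathbf W^t)\le\exp(-d^{c_0})$.*
3. *If Condition 4.2 holds and $\iota+\max p^t=o(\epsilon/m)$, then $\mathrm{Err}(\mathbf W^t)\ge\frac12-o(1)$ and $\mathcal L_{\rm test}(\mathbf W^t)\ge\log2-o(1)$.*
4. *During adaptation to a fresh task, with probability $1-e^{-\Omega(L^2)}$, all noise inner products of $\mathcal S$ at steps $\tau<J$, and of the test point at step $J$, are at most $\omega$ in absolute value. The complementary event contributes at most $e^{-\Omega(L^2)}$ to $\mathcal L_{\rm adapt}(\mathbf W^t)$.*

*Proof.* For fresh noise, the variables $X_{j,r}=\langle\mathbf w_{j,r}^t,\boldsymbol\xi\rangle$ are jointly centered Gaussian. By (A.5),
$$\sigma_\xi\|(\mathbf I-\mathbf P)(\mathbf w_{j,r}^t-\mathbf w_{j,r}^0)\|_2=O(KL/\sqrt d).\tag{B.7}$$
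So their standard deviations are $O(\epsilon L)$. By (B.1),
$$H_y^t-m\iota^2-\sum_rX_{-y,r}^2\le yf\le H_y^t+\sum_rX_{y,r}^2 .$$

(1) The lower bound is Jensen's inequality. For the upper bound, use $\ell(x)\le e^{-x}$ and $\mathbb E\exp(\sum_rX_{j,r}^2)\le\max_r\mathbb E\exp(mX_{j,r}^2)=1+o(1)$.

(2) Since $A\iota=\widetilde O(d^{-c_0})$, we have $H_y^t-m\iota^2=\widetilde\Omega(A^{-2})$. An error therefore requires some $|X_{j,r}|$ to be $\widetilde\Omega(1/A)$. This has probability at most $4m\exp(-\widetilde\Omega(d^{2c_0}))$.

(3) By Lemma B.1(3) and (B.7), the covariance of $X/\epsilon_0$ differs from the identity by $O(mL^{1-C}+m\kappa)=o(1)$ in Frobenius norm. By Pinsker's inequality, we may replace $X$ by $\epsilon_0Z$, with $Z$ standard Gaussian, at total variation cost $o(1)$. With probability $1-o(1)$, the noise patch then contributes $\epsilon_0^2G$ to $f$, where $G=\sum_{j,r}j(Z_{j,r})_+^2$.

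Given the other coordinates, the event $\{Z_{1,r}\ge1,\ |G|\le x\}$ confines $Z_{1,r}$ to an interval of length at most $x$. Thus
$$\mathbb P(|G|\le x)\le0.85^m+mx.$$
The feature patch contributes $o(\epsilon_0^2/m)$ in absolute value, and $m\to\infty$. So with probability $1-o(1)$, the sign of $f$ equals the sign of the noise contribution, which is independent of $y$. This proves the error bound. The loss bound follows from part 1.

(4) With the stated probability, the fresh noises have squared norms at most $2\rho$, pairwise inner products at most $\rho L/\sqrt d$ in size, and inner products $O(\epsilon L^2)$ with all filters. The derivation of (B.6) then bounds the quantities in question by $\widetilde O(\epsilon\beta^{J-1}+\epsilon B/\sqrt d)\le\omega$. Since $g,\sigma'\le1$, the adapted loss has second moment $\mathrm{poly}(d)$. The Cauchy–Schwarz inequality bounds the contribution of the complement. $\square$

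**Lemma B.4.** *In the setting of Lemma 5.1, for all $t\le T$ we have $\|\zeta^t\|_\infty\le2\Lambda$ and*
$$\tilde b_{y_i,r,i}^t\ge\zeta_{y_i,r,i}^t-\omega,\qquad\tilde b_{-y_i,r,i}^t\le\omega-\zeta_{-y_i,r,i}^t\qquad(i\in\Psi).\tag{B.8}$$
*In particular, the negative terms of each adapted outer margin total $o(1)$. For train-validation, also $|b_i^{t,\tau}|\le\omega$ for all inner samples and $\tau<J$.*

*Proof.* Assume the bound on $\zeta$ up to time $t$. By (B.2), $b^t=jy_i\zeta^t+\widetilde O(\epsilon)$.

For train-validation, inner samples have $\zeta=0$, so $U^t=\widetilde O(\epsilon)$. Then (B.6) gives the last claim, and the cross terms total $\widetilde O(\epsilon B/\sqrt d)=\widetilde O(d^{-c_0})$. For train-train, $U^t=O(L)$ and $\kappa=\widetilde O(\epsilon)$. The cross terms at step $\tau$ are then $\widetilde O(\epsilon\beta^{\tau+1})$, and they again total $\widetilde O(d^{-c_0})$. In both cases the sign of the own term gives (B.8). Together with (B.3), this bounds the negative terms of (A.1) by $2m\omega^2$.

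Each step raises $\zeta$ by at most $2\eta\rho/N\le1$. By (B.8), $\zeta_{-y_i,r,i}$ grows only while it is below $\omega$, and sample $i$ is saturated whenever $\zeta_{y_i,r,i}\ge\Lambda$. So $\|\zeta^{t+1}\|_\infty\le\Lambda+1+d^{-2}$, which closes the induction. $\square$

*Proof of Lemma 5.1.* Iterate (A.3) with the preceding bounds on own and cross terms. For a constant $C_1\ge1$ and all $\tau\le J$, this gives
$$|b_i^{t,\tau}|\le x_t:=C_1\Gamma\zeta_i^t+\omega.$$
By (A.4), $x_{t+1}\le x_t(1+4C_1\Gamma\rho\eta g_i^t/K)$. Hence $x_t\le\omega\exp(4C_1\Gamma\rho s_i^t/K)$. Take $c_2=c_0/(16C_1)$. $\square$

**Lemma B.5.** *In the setting of Lemma 5.1, if $K\ge C\rho\Gamma/A$ and $\epsilon A\le d^{-c_0}$, then $\mathrm{Err}(\mathbf W^T)\le\exp(-d^{c_0})$.*

*Proof.* Let $t_1=\lceil C_2L/(\eta A)\rceil\le T$, where $C_2$ is a large constant chosen before $C$. Up to time $t_1$, all clocks are at most $2C_2L/A\le c_2KL/(\rho\Gamma)$. So Lemma 5.1 applies to every outer sample.

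Fix $j$ and suppose $\max_rp_{j,r}^{t_1}\le1/(AmL)$. By (B.1) and (B.3), $|a_{j,r,k}^{t,\tau}|=o(1/m)$ for all $t\le t_1$ and $\tau\le J$. By Lemmas 5.1 and B.4, every margin of label $j$ used by either loop up to this time is at most $1$. At least $K\ge N/n$ outer samples have label $j$. So for a good filter, (A.4) and (B.5) give
$$q^{t+1}\ge(1+\Omega(\eta A))q^t.$$
As $\eta A\le1$ and $q^0\ge1/(2d)$, we get $q^{t_1}>1$ for large $C_2$, a contradiction. Since $p$ is nondecreasing, $\max_rp_{j,r}^T\ge1/(AmL)$, and Lemma B.3(2) applies. $\square$

## C Train-Train Method

*Proof of Lemma 5.2 for train-train.* Put $B_*=B$ if $\beta>mL^2$, and $B_*=1$ otherwise. In both cases $B/B_*=\widetilde O(1)$. We prove by induction that
$$\bar s^t\le C_3KL/(\rho B_*)\tag{C.1}$$
for a suitable constant $C_3$. Suppose (C.1) holds up to time $t$. The estimates below then hold at all these times.

Since $K\le K_{\rm tt}/L^C$, we have $A\bar s^t=o(1)$. By (B.4), $p^t\le\iota$ and $\|\zeta^t\|_\infty\le2C_3L/B_*$. By Condition 4.2, the right side of (B.2) is at most $\epsilon_0/2$. So $U^t=O(\epsilon\sqrt L+C_3L/B_*)$, and the cross terms total
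$$O(\kappa BU^t)=\widetilde O\big((\epsilon B+1)/\sqrt d\big)=\widetilde O(d^{-c_0}).$$
Thus $\tilde b_{-y_i,r,i}^t\le\omega$, and the negative terms of each adapted margin total $o(1)$.

We claim that
$$b_{y_i,r,i}^t\ge\epsilon_0/2\quad\Longrightarrow\quad\tilde b_{y_i,r,i}^t\ge c_1B_*b_{y_i,r,i}^t.\tag{C.2}$$
If $\beta\le mL^2$, the own terms are nonnegative and the cross terms total $\widetilde O(d^{-1/2})=o(\epsilon_0)$, which proves the claim. If $\beta>mL^2$, then (B.3) and (B.6) show that all $|a^{t,\tau}|$ and $|b^{t,\tau}|$ are $o(1/m)$ for $\tau<J$. Hence $g_i^{t,\tau}\ge1/4$, and
$$b^{t,\tau+1}\ge\Big(1+\frac{\gamma\rho}{4n}\Big)b^{t,\tau}-O(\kappa\beta^{\tau+1}U^t).$$
Iterating gives $\tilde b^t\ge2c_1Bb^t-O(\kappa BU^t)$. Since $\kappa U^t=o(\epsilon_0)$, (C.2) follows.

Take the private filter $r$ of sample $i$, and let $x_t=\zeta_{y_i,r,i}^t+\epsilon_0/2\le b_{y_i,r,i}^t$. By (A.4) and (C.2),
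$$x_{t+1}\ge x_t+h_t\sigma'(c_1B_*x_t),\qquad h_t=\frac{\eta\rho g_i^t}{2N}\le\frac1B .$$
If $x_t>X:=\Lambda/(c_1B_*)$, the sample is saturated. There are $O(L)$ dyadic scales between $\epsilon_0/2$ and $X$, and $u/\sigma'(c_1B_*u)\le O(1/B_*)+u$. By Lemma B.2, the values $h_{t'}$ over steps $t'\le t$ with $x_{t'}\le X$ sum to $O(L/B_*)$. Adding the saturated steps gives $s_i^{t+1}=O(KL/(\rho B_*))$. The constant here does not depend on $C_3$, so a large $C_3$ closes the induction. $\square$

*Proof of Theorem 4.3.* Part 1 is Lemma B.5, because $A\le B$.

For part 2, the preceding proof gives $\bar s^T=o(1)$, $p^t\le\iota$, $\|\zeta^t\|_\infty=O(L)$, and adapted margins at least $-o(1)$. The training loss bound follows from (A.6). Since $\rho\ge L^C$, we have $\iota=O(\epsilon\sqrt{L/\rho})=o(\epsilon/m)$, so Lemma B.3(3) applies.

If $\epsilon A\le d^{-c_0}$, then (B.3) bounds all adapted feature inner products on a fresh task by $\widetilde O(d^{-c_0})$. By Lemma B.3(4), the adapted output is $o(1)$ with probability $1-o(1)$. This gives the bound on $\mathcal L_{\rm adapt}$. $\square$

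## D Train-Validation Method

Fix a class $j$ and suppress it from the notation. Lemma B.4 applies throughout. Put
$$S^t=\frac1N\sum_{i\in\Psi:\,y_i=j}s_i^t,\qquad Q^t=\sum_rp_r^t,\qquad\chi=\min\{1,K/\rho\}.$$

### D.1 Growth of the Shared Feature

Call a term in the update (A.4) of $p_r$ *irregular* if $a_{r,k(i)}^t<0$. Every other nonzero term comes from a sample of label $j$.

**Lemma D.1.** *The irregular terms of each $p_r$ sum to $O(\iota)$ over all steps. Moreover, there is $\mu=\Theta(1/\sqrt{mL})$ such that every good filter satisfies, for all $k$ and $t\le T$,*
$$\tilde a_{r,k}^t\ge\max\big\{q_r^t,\ \min\{c_1Aq_r^t,\mu\}\big\}.$$

*Proof.* By (B.1), irregular terms occur only while $p_r^t<4\iota/3$. At such times $|a_{r,k}^t|\le3\iota$ for all $k$, so one step raises $p_r$ by $O(\eta A\iota)=O(\iota)$. This proves the first claim.

Regard the realized values $g_i^{t,\tau}$ as fixed numbers. For $a_{r,k}^t\ge0$, (A.2) gives $a_{r,k}^{t,\tau}=\phi_k^{t,\tau}(a_{r,k}^t)$. Here $\phi_k^{t,\tau}$ is a composition of maps $x\mapsto x+\alpha\sigma'(x)$ with $\alpha\ge0$. It does not depend on $r$, it vanishes at zero, and it is nondecreasing and concave on $[0,\infty)$. The same is true of
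$$\psi_k^t(x)=\frac\eta N\sum_{i\in\Psi:\,k(i)=k,\,y_i=j}g_i^t\,\sigma'\big(\phi_k^{t,J}(x_+)\big).$$
In particular, $\phi(\lambda x)\le\lambda\phi(x)$ and $\psi(\lambda x)\le\lambda\psi(x)$ for $\lambda\ge1$ and $x\ge0$. Every filter satisfies
$$a_{r,k}^t=a_{r,k}^0+e_{r,k}^t+\sum_{t'<t}\sum_{k'}\langle\boldsymbol\nu_k,\boldsymbol\nu_{k'}\rangle\,\psi_{k'}^{t'}(a_{r,k'}^{t'}),$$
where $0\le e_{r,k}^t\le O(\iota)$ collects the irregular terms.

Choose $\lambda=\Theta(\sqrt L)$ so that $a^0+e^t\le\lambda\sigma_0/2$ always. The weights $\langle\boldsymbol\nu_k,\boldsymbol\nu_{k'}\rangle$ are positive. So induction on $t$ gives
$$a_{r',k}^t\le\lambda a_{r,k}^t\qquad\text{for every good }r\text{ and all }r',k.$$

Let $\mu=1/(2\lambda\sqrt m)$, and suppose a good filter has $\tilde a_{r,k}^t\le\mu$. If $a_{r',k}^t\ge0$, then $a_{r',k}^{t,\tau}\le\lambda a_{r,k}^{t,\tau}\le1/(2\sqrt m)$. If $a_{r',k}^t<0$, then (B.3) gives $|a_{r',k}^{t,\tau}|\le\omega$ for $\tau<J$. By Lemma B.4, the inner margins of label $j$ in task $k$ are at most $1/4+o(1)$ for $\tau<J$. So (B.5) gives $\tilde a_{r,k}^t\ge c_1Aq_r^t$. Finally, $\tilde a_{r,k}^t\ge q_r^t$ always holds. $\square$

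**Lemma D.2.** *We have $Q^T=O(L+m)$. For every good filter,*
$$S^T\le O(L/A)+O\big(\min\{q_r^T/\mu,\ q_r^T+\log L\}\big).$$

*Proof.* If $\frac34Q^t\ge\Lambda+m$, then $\sum_r\sigma(\tilde a_{r,k}^t)\ge\Lambda$ for every $k$, and all outer samples of label $j$ are saturated. One step raises $Q$ by at most $m$, and irregular terms add $O(m\iota)$ in total. This proves the first claim.

By Lemma D.1, $q_r^{t+1}\ge q_r^t+(S^{t+1}-S^t)V(q_r^t)$, where
$$V(u)=\tfrac34\sigma'\big(\max\{u,\min\{c_1Au,\mu\}\}\big).$$
For $u\le1$ we have $u/V(u)=O(1/A+\min\{1,u/\mu\})$. For $u>1$ we have $u/V(u)=4u/3$. Apply Lemma B.2 with $h=\eta\le1/A$ and $X=q_r^T$. There are $O(L)$ scales and $\log(1/\mu)=O(\log L)$, so summing gives the second claim. $\square$

**Lemma D.3.** *If $A\ge C/\chi$, then at least one of the following holds.*

- *(I) Every good filter has $\min\{q_r^T/\mu,\ q_r^T+\log L\}=\Omega(\chi L)$.*
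- *(II) For some $t<T$ and some $k$, $\sum_r\sigma(\tilde a_{r,k}^t)\ge c_0L/2$.*

*Proof.* Suppose every outer sample of label $j$ has $s_i^T>c_2\chi L$. Then $S^T\ge c_2\chi L/n$. Since $L/A\le\chi L/C$, Lemma D.2 gives (I).

Otherwise, some sample of label $j$ has $s_i^T\le c_2\chi L$. At some step it has $g_i^t\le L/(\eta T)\le Ld^{-c_0}$, so its adapted margin is at least $2c_0L/3$. By Lemma 5.1, its noise patch contributes $o(1)$ to this margin. Then (A.1) gives (II). $\square$

**Lemma D.4.** *If $A\ge L^C$, then $\max_rp_r^T=O(\iota+L/A)$.*

*Proof.* Let $h=C_4\iota+2\Lambda/(c_1A)$, where $C_4\ge2$ is a constant such that $C_4\iota$ bounds the sum of irregular terms. Assume inductively that $\max_rp_r^t\le4h$. For $\tau<J$, (B.3) gives
$$|a_{r,k}^{t,\tau}|=\widetilde O(d^{-c_0})+O(L/A^{1/J})=o(1/m).$$
So (B.5) applies to every task and every filter with $a_{r,k}^t\ge0$.

If some $p_r^t\ge h$, then $a_{r,k}^t\ge\Lambda/(c_1A)$ for all $k$. Hence $\tilde a_{r,k}^t\ge\Lambda$, and all outer samples of label $j$ are saturated. A single step raises $p_r$ by at most $\eta\le h$. Therefore $p_r^{t+1}\le2h+d^{-2}+C_4\iota\le4h$. $\square$

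### D.2 Proofs of the Remaining Results

*Proof of Lemma 5.2 for train-validation.* By Condition 4.2 and Lemma B.4, the right side of (B.2) is at most $\epsilon_0/2$. Take the private filter $r$ of a sample $i\in\Psi$. Its inner products with the inner noises of task $k(i)$ stay negative. So every term of (A.3) vanishes for this filter, and
$$\tilde b_{y_i,r,i}^t\ge x_t:=\zeta_{y_i,r,i}^t+\epsilon_0/2.$$
Thus $x_{t+1}\ge x_t+h_t\sigma'(x_t)$, with $h_t=\eta\rho g_i^t/(2N)\le1$. Since $x_t\le2\Lambda+1$, Lemma B.2 gives $\sum_th_t=O(L)$. This means $s_i^T=O(KL/\rho)$. $\square$

*Proof of Lemma 5.3.* For the lower bound, apply Lemma D.3. In case (I), the hypothesis $\chi L\ge C\log L$ gives $q_r^T=\Omega(\chi L)$ for at least $m/10$ filters. By (B.1), each contributes at least $q_r^T-1$ to $H_j^T$. So $H_j^T=\Omega(m\chi L)$. In case (II), (B.1) and (B.3) give
$$c_0L/2\le\tfrac54Q^T+m(\iota+2\gamma J).$$
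Since $m(1+\gamma)\le L/C$, we get $Q^T=\Omega(L)$ and $H_j^T\ge\frac34Q^T-m=\Omega(L)$. In both cases $H_j^T=\Omega(R)$.

For the upper bound, Lemma 5.2 and (B.4) give $Q^T=O(mKL/\rho)$, while Lemma D.2 gives $Q^T=O(L)$. Hence $H_j^t\le\frac54Q^T+m\iota\le O(R)+o(1)$. $\square$

*Proof of Theorem 4.4.* (1) Since $Q^T=O(L+m)$, some good filter has $q_r^T=O(1+L/m)$. Lemma D.2 then gives $S^T=O(L)$ for each class. Now apply (A.6).

(2) The error bound is Lemma B.5. Suppose also that $A\ge L^C/\chi$. Since $A\iota=\widetilde O(d^{-c_0})$, Lemma D.4 gives $p_r^T=O(L/A)$ for all $r$. Case (I) of Lemma D.3 would give $q_r^T=\Omega(\mu L^{C+1}/A)$, which is impossible. So (II) holds.

We have $\tilde a_{r,k}^t\le O(A)(p_r^T+\iota)$, and filters with $p_r^T<4\iota$ contribute $o(1)$ to the sum in (II). Using $\sigma(\lambda x)\le\lambda^2\sigma(x)$, we obtain
$$\sum_{r:\,p_r^T\ge4\iota}\sigma(Ap_r^T)=\Omega(L).$$

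Now adapt to a fresh task, and work on the event of Lemma B.3(4). For $\tau<J$, all feature inner products are $O(L/A^{1/J})=o(1/m)$, so (B.5) applies. By (B.1), each filter in the last sum starts at $a\ge p_r^T/2$. It therefore ends at $\tilde a\ge c_1Ap_r^T/2$. The negative terms of (A.1) total $o(1)$, so a test point of label $j$ has adapted margin $\Omega(L)$. This holds for both labels, and hence $\mathcal L_{\rm adapt}(\mathbf W^T)\le d^{-\Omega(1)}$.

(3) If $K\le K_{\rm tv}/L$, then Lemma 5.2 and (B.4) give $p^t=O(\iota)$. If $\epsilon A\ge L^C$, then Lemma D.4 gives $p^t=O(\iota+\epsilon L^{1-C})$. Since $\rho\ge L^C$, both bounds are $o(\epsilon/m)$. Lemma B.3(3) completes the proof. $\square$
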